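# Hochberg's procedure for arbitrarily correlated Gaussian Wald tests: every step but one is valid at every level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feature significance combines correlated chi-squared tests by Hochberg's step-up procedure. The usual justification of this procedure needs a form of positive dependence which such tests need not have. We consider tests which, under the true null hypotheses, are Wald tests based on jointly normal vectors, or two-sided t and F tests with one common independent variance estimate. We prove that the probability that the procedure rejects a true hypothesis without rejecting all hypotheses is at most α. This holds for every level α, number of tests, covariance matrix and choice of degrees of freedom. Omitting one comparison on one explicit pattern of p-values gives a procedure which controls the familywise error rate and dominates Holm's. For the unaltered procedure we obtain the bound 5α/4, and the bound α if α ≤ 0.1 and five of the true null statistics are independent. Asymptotic versions follow for kernel gradient and curvature tests on slowly growing grids.

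## 1. Introduction

A map of the significant features of a density summarizes many tests, and tests at nearby points are strongly dependent. Chaudhuri and Marron (1999) and Godtliebsen et al. (2002) allowed for this through an approximate number of independent tests. Duong et al. (2008) used chi-squared Wald statistics for the gradient and curvature in any dimension. They combined these by the procedure of Hochberg (1988), to whom they refer for its level.

Hochberg's argument assumes the inequality of Simes (1986). This holds under independence and under certain forms of positive dependence (Sarkar, 1998; Benjamini and Yekutieli, 2001). For general Wald statistics it is an open problem, even with one degree of freedom (Zhang, 2026). The same gap arises for correlated clinical endpoints and for contrasts in a linear model, where the safe choice has been the less powerful procedure of Holm (1979). Such caution is reasonable: Dobriban (2026) showed that the Benjamini–Hochberg procedure can exceed its level for correlated two-sided normal tests.

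In this paper we show that all of Hochberg's comparisons except that of the largest p-value can be justified without the Simes inequality. The result covers Wald tests based on jointly normal vectors, and t and F tests with a common independent variance estimate. It places no restriction on the level, the number of tests or the covariance. The remaining comparison matters only when *every* hypothesis is rejected, so it plays no part in any significance map with a non-significant point. We bound the extra error that it can cause, but we do not prove that it is harmless for every covariance.

Section 2 introduces our dependence condition and the main inequality. Section 3 treats Hochberg's procedure and compares the results with earlier work. Section 4 applies them to kernel derivative estimators. All proofs are in the Appendix.

## 2. Correlated Wald statistics

### 2.1. A dependence condition

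For p-values $P_1,\ldots,P_m$ we use the following conditions.

(A1) Each $P_i$ is uniform on $(0,1)$.

(A2) For each $i$ and all constants $c_j\in[0,1]$, the probability
$$\mathbb P(P_j>c_j\text{ for all }j\ne i\mid P_i=p)$$
is non-decreasing in $p$.

The positive regression dependence of Benjamini and Yekutieli (2001) requires this monotonicity for every increasing set. Condition (A2) requires it for upper orthants only.

**Theorem 1.** *Let $Z_1,\ldots,Z_m$ be jointly normal, with $Z_j\sim\mathcal N(0,\mathbf I_{d_j})$ and an arbitrary, possibly singular, joint covariance. Then* (A1)–(A2) *hold for the upper-tail p-values of*

(i) *the chi-squared statistics $\|Z_j\|^2$;*

(ii) *the F statistics $(\|Z_j\|^2/d_j)/(V^2/\nu)$, where $V^2\sim\chi^2_\nu$ is independent of $(Z_1,\ldots,Z_m)$.*

The case $d_j=1$ gives two-sided normal and t tests. Theorem 1 is a direct consequence of the inequality of Anderson (1955), and we claim no novelty for it. This use of the inequality goes back to Šidák (1967), and part (i) is contained in the proof of Theorem 3.5 of Wei (2026).

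### 2.2. An inequality for ordered p-values

Let $P_{(1)}\le\cdots\le P_{(m)}$ be the ordered values. For $m\ge2$ put
$$U=\bigcup_{k=1}^{m-1}\Big\{P_{(k)}\le\frac{\alpha}{m-k+1}\Big\},\qquad T=\{P_{(m)}\le\alpha\}.$$

**Theorem 2.** *Assume* (A1)–(A2), *and let $m\ge2$ and $0<\alpha<1$. Then*

(i) $\mathbb P(U)\le\alpha$, *and $\mathbb P(U\cup T)\le\alpha$ if $m=2$;*

(ii) $\mathbb P(U\cup T)\le 5\alpha/4$;

(iii) $\mathbb P(U)\le\alpha-\alpha^2/700$ *if $m\ge5$ and $\alpha\le0.1$.*

The bound in (i) is attained when $m=2$ and $T$ is included. The main difficulty is that the event "fewer than $k$ other p-values are small" is not an orthant when $k\ge2$, so (A2) says nothing about it directly.

The proof gives each test a weight, such that the weights have total expectation at most α and sum to at least one on $U$. It starts from the Bonferroni weights and moves part of each weight to larger p-values when other p-values are small. Every move is governed by a mixture of orthants, so by (A2) it cannot increase the expectation. Three moves suffice for all $m$.

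Sharing a rejection among the tests is a device of Benjamini and Yekutieli (2001) and Romano and Shaikh (2006). Wei (2026) compares thresholds on convex sets by a related stopping argument. What is new here is a set of weights which loses nothing in the level.

## 3. Hochberg's procedure

Now let $P_1,\ldots,P_m$ belong to hypotheses of which $m_0$ are true. Hochberg's procedure finds the largest $k$ such that
$$P_{(k)}\le\alpha/(m-k+1) \tag{1}$$
and rejects the hypotheses with the $k$ smallest p-values. If there is no such $k$, it rejects none. We call the comparison with $k=m$ the *top step*. The familywise error rate (FWER) is the probability of rejecting at least one true hypothesis.

### 3.1. Control of the familywise error rate

For $m\ge3$ define the observable event
$$E=\{\alpha/3<P_{(m-2)},\ \ \alpha/2<P_{(m-1)},\ \ P_{(m)}\le\alpha\},$$
and let $E$ be empty for $m\le2$. The *guarded procedure* is Hochberg's procedure, except that on $E$ the top step is skipped.

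**Theorem 3.** *Assume that the p-values of the true hypotheses satisfy* (A1)–(A2) *among themselves. The other p-values, and their dependence on these, are arbitrary. Then the guarded procedure has FWER at most α, for every $m$ and every $0<\alpha<1$. In particular,*
$$\mathbb P(\text{Hochberg's procedure rejects a true hypothesis and retains some hypothesis})\le\alpha .$$
*The guarded procedure rejects every hypothesis that Holm's procedure rejects.*

By Theorem 1, this covers any prespecified family of two-sided t tests and F tests in a normal linear model which use the residual variance of the full model. Examples are the coefficients of a regression with correlated predictors, and all pairwise comparisons in an unbalanced design.

The table shows the numbers of rejections in three cases with $\alpha=0.05$. Only the last case lies in $E$.

| p-values | Holm | Guarded | Hochberg |
|---|---|---|---|
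| 0.015, 0.020, 0.024, 0.300 | 0 | 3 | 3 |
| 0.015, 0.020, 0.024, 0.045 | 0 | 4 | 4 |
| 0.015, 0.020, 0.030, 0.045 | 0 | 0 | 4 |

### 3.2. The top step

**Theorem 4.** *Under the assumptions of Theorem 3, the following hold for the unaltered procedure.*

(i) *Its FWER is at most $5\alpha/4$.*

(ii) *Its FWER is at most α if $\alpha\le0.1$, $m_0\ge5$, and the probability that all true null p-values are at most α does not exceed $\alpha^2/700$. For $\alpha\le0.1$ it is enough that five of them be mutually independent.*

(iii) *For each $\alpha\le3/16$ there are three p-values satisfying* (A1)–(A2) *for which its FWER is $19\alpha/18$.*

Part (iii) shows that some guard is necessary under (A1)–(A2) alone. The example is not Gaussian.

### 3.3. Comparison with earlier results

The closest results known to us differ from Theorems 3 and 4 as follows.

1. Sarkar (1998) and Benjamini and Yekutieli (2001) cover the top step, but their conditions exclude some covariance matrices of two-sided normal tests.
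2. For arbitrarily correlated two-sided normal tests, the Simes inequality holds when $m=2$ (Samuel-Cahn, 1996). Zhang (2026) proves it for $m=3$ at levels near 0.05, with computer assistance, and for each $m$ below an unspecified level which depends on $m$. His results for large $m$ restrict the covariance.
3. Wei (2026) bounds the size of the Simes test by $e\alpha$ for all the statistics in Theorem 1(i). For two-sided normal tests he also obtains $\alpha\{1+o(1)\}$ as $\alpha\to0$, under further conditions.
4. Under arbitrary dependence, Romano and Shaikh (2006) restore the level by dividing all the constants in (1) by a factor which is about two for large $m$.
5. Gou and Tamhane (2018) also obtain control for a slightly modified Hochberg procedure, but for a class of negatively dependent p-values.

## 4. Feature significance

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. Let $K$ be the normal kernel and $\hat f(x;\mathbf H)$ the kernel density estimator. Test $j$ uses a point $x_j$, a positive definite bandwidth matrix $\mathbf H_j$, and either $D_j=\nabla K$ or $D_j=\operatorname{vech}\nabla^{(2)}K$. These choices are non-random. They and $m$ may depend on $n$.

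With $a_j=n|\mathbf H_j|^{1/2}$ and $\mathbf R(D)=\int DD^{\mathrm T}$, the gradient and curvature statistics of Duong et al. (2008) can be written as
$$\widehat W_j=\frac{\xi_j^{\mathrm T}\mathbf R(D_j)^{-1}\xi_j}{\hat f(x_j;\mathbf H_j)},\qquad \xi_j=a_j^{-1/2}\sum_{l=1}^nD_j\big(\mathbf H_j^{-1/2}(x_j-X_l)\big).$$
They are referred to chi-squared distributions with $d$ and $d(d+1)/2$ degrees of freedom respectively. Put $a=\min_ja_j$ and $h=\max_j\|\mathbf H_j\|^{1/2}$, and let $I_0$ index the true hypotheses. We require (B1)–(B3) as $n\to\infty$.

(B1) The density $f$ is bounded and Lipschitz, and $\min_jf(x_j)$ is bounded away from zero.

(B2) $a\to\infty$, $m^6=O(a)$ and $h\log(2m)\to0$.

(B3) $\max_{j\in I_0}\|\mathbb E\xi_j\|\log(2m)\to0$.

If the null hypotheses state that derivatives of the smoothed density $\mathbb E\hat f$ vanish, as is usual in scale space, then (B3) is automatic. If they concern $f$ itself, (B3) asks that the bias be negligible.

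**Theorem 5.** *Assume* (B1)–(B3) *and fix $0<\alpha<1$. The upper limit of the FWER is at most α for the guarded procedure, and at most $5\alpha/4$ for the unaltered procedure. The latter bound improves to α if $\alpha<0.1$ and $I_0$ contains five tests with $\|x_i-x_j\|/h\to\infty$ for each pair of them.*

The grid points may be arbitrarily close together. Gradient tests, curvature tests and several full bandwidth matrices may be combined in one family.

## 5. Conclusion

For Wald tests based on jointly normal vectors, and for two-sided t and F tests with a common independent variance estimate, Hochberg's constants can be used at any level without examining the correlations. The only precaution is to skip the top step on the event $E$. Under (B1)–(B3), this gives an asymptotic justification of the multiple testing in feature significance.

We have not settled whether the precaution can be dropped for every Gaussian covariance. By Theorem 4(iii), a proof would have to use more than (A1)–(A2).

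## Appendix. Proofs

### A.1. The dependence condition

Let $Y$ be a centred normal vector, $A$ a symmetric convex set and $v$ a vector. Anderson's inequality states that $\mathbb P(sv+Y\in A)$ is non-increasing in $s\ge0$. This also holds for singular $Y$, since the probability is even and log-concave in $s$ (Prékopa, 1973).

**Proof of Theorem 1.** Condition (A1) is clear. Fix $i$, and for $j\ne i$ write $Z_j=\mathbf C_jZ_i+Y_j$, where $Y=(Y_j)_{j\ne i}$ is centred normal and independent of $Z_i$. Write $Z_i=s\theta$ with $s=\|Z_i\|$. Then $s$, θ and $Y$ are independent.

In case (i), the event in (A2) has the form
$$\{\|s\mathbf C_j\theta+Y_j\|<z_j\text{ for all }j\ne i\},\qquad z_j\in[0,\infty].$$
Given θ, its probability is non-increasing in $s$. We average over θ and note that $P_i$ decreases with $s$.

In case (ii), put $s=R\sin\varphi$ and $V=R\cos\varphi$ with $0<\varphi<\pi/2$. The sum and the ratio of independent chi-squared variables are independent, so $R,\varphi,\theta,Y$ are independent. Also $P_i$ is a decreasing function of φ. The event becomes
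$$\{\|R\sin\varphi\,\mathbf C_j\theta+Y_j\|<z_jR\cos\varphi\text{ for all }j\ne i\}.$$
As φ increases, the shift grows and the convex set shrinks. Hence the probability given $(R,\theta)$ is non-increasing in φ. □

### A.2. The inequality for ordered p-values

Lemmas 1–3 are needed for Theorem 2. Put
$$q_j=P_j/\alpha,\qquad t_k=\frac1{m-k+1},\qquad N(t)=\#\{j:q_j\le t\}.$$
Each $q_j$ has constant density α on $(0,1]$. The event $U$ says that $N(t_k)\ge k$ for some $k\le m-1$.

An *orthant function* for $i$ is a finite convex combination of indicators $1\{q_j>c_j\text{ for all }j\ne i\}$ with $c_j\in[0,1]$. The constant 1 is an orthant function, and so is any product of orthant functions.

**Lemma 1.** *Assume* (A1)–(A2). *Let $v$ be bounded, vanish outside $(0,1]$ and have integral zero. Suppose that $v\ge0$ on $(0,t]$ and $v\le0$ on $(t,1]$ for some $t$. Then $\mathbb E\{Sv(q_i)\}\le0$ for every orthant function $S$ for $i$.*

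**Proof.** By (A2), $\psi(q)=\mathbb E(S\mid q_i=q)$ is non-decreasing. The expectation equals $\alpha\int_0^1v(q)\{\psi(q)-\psi(t)\}\,dq$, whose integrand is non-positive. □

We shall choose functions $u_r\ge0$ supported in $(t_1,1]$, and orthant functions $S_{r,i}$. Given these, put $\mu_r=m\int u_r$ and $\sigma=1-\sum_r\mu_r$, and define
$$w_i=\Big(\sigma+\sum_r\mu_rS_{r,i}\Big)1\{q_i\le t_1\}+\sum_r(1-S_{r,i})u_r(q_i),\qquad M=\sum_{i=1}^mw_i. \tag{2}$$
Starting from the Bonferroni weight $1\{q_i\le t_1\}$, move $r$ thus takes $\mu_r(1-S_{r,i})$ from an index with $q_i\le t_1$. It gives $(1-S_{r,i})u_r(q_i)$ to any other index.

*The case $2\le m\le4$.* We use one move, with $u_1=1/2$ on $(1/m,2/m]$ and $S_{1,i}=1\{q_j>2/m\text{ for all }j\ne i\}$. Then $\mu_1=\sigma=1/2$. We have $M=N(t_1)$ if $N(2/m)\le1$, and $M=N(2/m)/2$ otherwise. Since $2/m\ge1/2$, it follows that $M\ge1_U$. For $m=2$ we have $M\ge1_{U\cup T}$.

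*The case $m\ge5$.* Put
$$c=\frac1{m-2},\qquad g=\frac1{(m-1)(m-2)},\qquad \gamma_k=\frac{11}{9k}-(k-1)g .$$
For $4\le k\le m-2$, the $\gamma_k$ are positive, decreasing and less than $11/36$. We use three moves. Each $u_r$ is zero where it is not specified.

1. Let $u_1=1/4-g$ on $(t_1,t_2]$, and let $S_{1,i}=1\{q_j>t_2\text{ for all }j\ne i\}$. Then $\mu_1=(1/4-g)/(m-1)$.

2. Let $u_2=3/8$ on $(t_1,t_3]$, and $u_2=\gamma_k$ on $(t_{k-1},t_k]$ for $4\le k\le m-2$. Let $\rho=0.7$ on $(0,t_3]$ and $\rho=2u_2$ above $t_3$, and put
$$S_{2,i}=\prod_{j\ne i}\{1-\rho(q_j)\}.$$
Each factor is an orthant function, because ρ is a non-increasing step function. Note that $\rho\le2u_2$ everywhere above $t_1$.

3. Let $u_3=c$ on $(t_1,1/2]$, so that $\mu_3=1/2$. Let $B_i$ be the indicator that $q_j\le t_1$ for some $j\ne i$, and put
$$S_{3,i}=\Big(\frac{mc}{2}\Big)^{B_i}\,\frac{\#\{j\ne i:q_j>1/2\}}{m-1}.$$
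Both factors are orthant functions, the first because $mc/2<1$.

**Lemma 2.** *For $m\ge5$ we have $\mu_2\le0.35$, and*
$$\sigma\ge\frac1m+\frac1{500}, \tag{3}$$
$$3\sigma\ge c+\frac9{32}(1-c)^2+\frac3{500}, \tag{4}$$
$$1.4\mu_2+2\mu_1\le\frac12+\frac1{2m}-\frac2{500}. \tag{5}$$

**Proof.** By definition,
$$\mu_2=\frac{3c}4+\sum_{k=4}^{m-2}\frac{m\gamma_k}{(m-k+1)(m-k+2)}.$$
For $m\le19$, evaluating this sum and rounding upwards gives:

| $m$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| $\mu_2$ | .250 | .266 | .287 | .304 | .316 | .323 | .327 | .329 |

| $m$ | 13 | 14 | 15 | 16 | 17 | 18 | 19 |
|---|---|---|---|---|---|---|---|
| $\mu_2$ | .330 | .329 | .328 | .325 | .323 | .320 | .317 |

For larger $m$, put $\lambda=\sum_{k=3}^{m-2}1/k$, $\kappa=1/3-1/(m-1)$ and $j=m-k+1$. Partial fractions give
$$\sum_{k=3}^{m-2}\frac1{kj(j+1)}=\frac{2\lambda}{(m+1)(m+2)}+\frac\kappa{m+2},\qquad \sum_{k=3}^{m-2}\frac{k-1}{j(j+1)}=(m+1)\kappa-\lambda .$$
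Therefore
$$\mu_2=\lambda\Big\{\frac{22m}{9(m+1)(m+2)}+mg\Big\}+\kappa\Big\{\frac{11m}{9(m+2)}-m(m+1)g\Big\}+\Big\{\frac{3c}4-mg\gamma_3\Big\}.$$
For $m\ge20$ we bound the three terms separately.

- The first brace is at most $22/\{9(m+3)\}+1/(m-3)\le3.45/m$.
- The second brace is at most $2/9-56/(9m)$, and $0.28\le\kappa\le1/3-1/m$. So the second term is at most $2/27-1.9/m$.
- Since $\gamma_3\ge0.4$ and $mg\ge c$, the third term is at most $0.35c\le0.4/m$.

As $\lambda\le2+(m-20)/19$, we obtain
$$\mu_2\le\frac2{27}+\frac{3.45\lambda-1.5}m\le\frac2{27}+0.27<0.35 .$$

We turn to (3)–(5), where $\sigma=1/2-\mu_1-\mu_2$. The right side of (4) increases with $c$. It is below $0.465$ for $m\ge5$, and below $0.356$ for $m\ge9$.

For $m=5,6,7,8$ the values of σ exceed $0.208,\ 0.194,\ 0.177,\ 0.164$ respectively, and $\mu_1<0.042$. Together with $\mu_2\le0.304$, these give (3)–(5).

For $m\ge9$ we have $\sigma\ge0.15-1/32=0.11875$, which gives (3) and (4). Inequality (5) follows from $1.4\mu_2\le0.49$ and
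$$2\mu_1-\frac1{2m}=\frac1{2m(m-1)}-\frac{2g}{m-1}\le0.006 .$$
The last bound is checked directly for $m=9$. For $m\ge10$ it holds without the negative term. □

**Lemma 3.** *Let $m\ge5$ and $N=N(t_1)$. For all positive $q_1,\ldots,q_m$,*
$$M\ge1_U+\frac{N}{500}\,1\{N\ge2\}.$$

**Proof.** Since $\sigma>0$, every term in (2) is non-negative. So we need only consider points of $U$.

*Case $N=0$.* For some $k$ with $2\le k\le m-1$, there are $k$ indices with $q_i\in(t_1,t_k]$. Move 3 gives each of them at least $(k-1)g$.

- If $k=m-1$, these amounts already sum to one.
- If $k=2$, each weight is at least $(1/4-g)+0.7\cdot\frac38+g>\frac12$.
- If $k=3$, move 2 gives each index at least $(1-0.3^2)\cdot\frac38>\frac13$.

If $4\le k\le m-2$, each of the $k$ indices has $u_2(q_i)\ge\gamma_k$ and $\rho(q_i)\ge2\gamma_k$. Hence
$$M\ge k\gamma_k\{1-(1-2\gamma_k)^{k-1}\}+k(k-1)g=\frac{11}9-k\gamma_k(1-2\gamma_k)^{k-1}.$$
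On $[0,1]$ we have $kx(1-x)^{k-1}\le(1-1/k)^{k-1}\le27/64$. Thus $M\ge11/9-27/128>1$.

*Case $N=1$.* Let $q_i\le t_1$. We show that each move gives the other indices at least as much as it takes from $i$, so that $M\ge1$.

Move 1 takes $\mu_1$ only if some $q_j$ lies in $(t_1,t_2]$. That index then receives $1/4-g\ge\mu_1$.

Move 2 takes at most
$$0.35\sum_{j\ne i}\rho(q_j)\le0.7\sum_{j\ne i}u_2(q_j).$$
The other indices receive at least this much, because $1-S_{2,j}\ge\rho(q_i)=0.7$.

Move 3 takes $1/\{2(m-1)\}$ for each $j\ne i$ with $q_j\le1/2$. Each such $j$ has $S_{3,j}\le m/\{2(m-1)\}$, and so receives at least $1/\{2(m-1)\}$.

*Case $N\ge2$.* Put
$$L=N(1/2),\qquad y=(m-L)c\in[0,1],\qquad b=\frac m{2(m-1)}\ge\frac12 .$$
Every index with $q_i\le1/2$ has $S_{3,i}=by$. So σ and the terms with $r=3$ in (2) contribute
$$\Phi(N)=N(\sigma+by/2)+(L-N)c(1-by)$$
to $M$.

First let $N=2$, and let $\sum'$ denote summation over the indices with $q_j>t_1$. The terms with $r=2$ contribute at least
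$$0.6\mu_2\Big\{1-\sum\nolimits'\rho(q_j)\Big\}+0.7\sum\nolimits'u_2(q_j)\ge0.6\mu_2 .$$
Since $(L-2)c=1-y$,
$$\Phi(2)=2\sigma+1-y+by^2\ge2\sigma+1-\frac1{4b}=2\sigma+\frac12+\frac1{2m}.$$
By (5), the two contributions sum to at least $1+2/500$.

Now let $3\le N\le L$. For fixed $L$, the function $\Phi(N)-N/500$ is affine in $N$. It therefore suffices to show that it is at least one when $N=3$ and when $N=L\ge4$. We have
$$\Phi(3)=3\sigma+1-c-\{1-b(1/2+c)\}y+by^2 .$$
Here $b(1/2+c)=m^2g/4\ge(1+3c)/4$. Hence, by (4),
$$\Phi(3)\ge3\sigma+1-c-\tfrac34(1-c)y+\tfrac12y^2\ge3\sigma+1-c-\tfrac9{32}(1-c)^2\ge1+\tfrac3{500}.$$
For $L\ge4$, inequality (3) gives $\Phi(L)\ge L/500+L/m+y\ge1+L/500$. □

**Proof of Theorem 2.** From (2),
$$w_i-\frac1m1\{q_i\le1\}=v_0(q_i)+\sum_rS_{r,i}v_r(q_i),$$
where
$$v_r=\mu_r1_{(0,t_1]}-u_r,\qquad v_0=\sigma1_{(0,t_1]}+\sum_ru_r-\frac1m1_{(0,1]}.$$
All these functions have integral zero. For $r\ge1$, Lemma 1 applies to $v_r$ with $t=t_1$. It applies to $v_0$ with $t=2/m$ if $m\le4$. If $m\ge5$ it applies with $t=1/2$, by (3) and because $c>1/m$. Hence, for every orthant function $S$ for $i$,
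$$\mathbb E\Big[S\Big(w_i-\frac1m1\{q_i\le1\}\Big)\Big]\le0. \tag{6}$$

(i) Taking $S=1$ and summing over $i$ gives $\mathbb EM\le\alpha$. The lower bounds on $M$ now give the result.

(ii) Let $F_i=\#\{j\ne i:q_j\le1\}/(m-1)$. Then $1-0.8F_i$ is an orthant function. By (6),
$$M^*=\sum_i\Big[(1-0.8F_i)w_i+\frac{0.8F_i}m1\{q_i\le1\}\Big]$$
has expectation at most α, and it is non-negative. Only indices with $q_i\le1$ contribute to it. For all of these, $F_i$ equals $F=\{N(1)-1\}/(m-1)$, and $F\le N(1)/m$. So on $U\cup T$,
$$M^*\ge(1-0.8F)M+0.8F^2 .$$
On $U$ this is at least $1-0.8F(1-F)\ge0.8$. On $T$ we have $F=1$, so again $M^*\ge0.8$. Markov's inequality gives (ii).

(iii) Put $\zeta=\mathbb E[N1\{N\ge2\}]$, so that $\mathbb P(N=1)=\alpha-\zeta$. By (A2),
$$\zeta=\sum_i\mathbb P(q_i\le t_1,\ B_i=1)\ge\frac\alpha m\sum_i\mathbb P(B_i=1)\ge\frac{\alpha(m-1)}m\,\mathbb P(N\ge1)\ge0.8\alpha(\alpha-\zeta).$$
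For $\alpha\le0.1$ this gives $\zeta\ge0.8\alpha^2/1.08>5\alpha^2/7$. By Lemma 3, $\mathbb P(U)\le\alpha-\zeta/500$. □

### A.3. Hochberg's procedure

The error bounds are immediate for $m_0\le1$, since a rejected p-value is at most α. For $m_0\ge2$, let $U_0$ and $T_0$ be the events $U$ and $T$ formed from the $m_0$ true null p-values.

**Lemma 4.** *If Hochberg's procedure or the guarded procedure rejects a true hypothesis, then $U_0\cup T_0$ occurs. If $m_0\ge3$ and the guarded procedure does so, then $U_0$ occurs.*

**Proof.** Suppose that, for an integer $J\ge2$, at most $J-1$ of the $m$ p-values exceed $\alpha/J$, and some true null p-value does not exceed it. If $J\ge m_0$, the smallest true null p-value is at most $\alpha/m_0$. If $J<m_0$, at least $m_0-J+1$ true null p-values are at most $\alpha/J$. In both cases $U_0$ occurs.

A false rejection made with $k<m$ in (1) is covered by taking $J=m-k+1$. A rejection at the top step implies $T_0$.

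If $m_0\ge3$ and the guarded procedure rejects at the top step, then $P_{(m-1)}\le\alpha/2$ or $P_{(m-2)}\le\alpha/3$. The first paragraph then applies with $J=2$ or $J=3$. □

**Proof of Theorem 3.** The bound on the FWER follows from Lemma 4 and Theorem 2(i). If Hochberg's procedure retains a hypothesis, then $E$ fails and the two procedures agree. This gives the displayed inequality.

If Holm's procedure rejects exactly $k\ge1$ hypotheses, then (1) holds at ranks $1,\ldots,k$. On $E$ this forces $k<m$, because $P_{(m-1)}>\alpha/2$. So the guarded procedure rejects at least these $k$ hypotheses. □

**Proof of Theorem 4.** By Lemma 4, the FWER is at most $\mathbb P(U_0\cup T_0)$. Parts (i) and (ii) follow from Theorem 2(ii) and (iii). With five independent true null p-values and $\alpha\le0.1$, we have $\mathbb P(T_0)\le\alpha^5\le\alpha^2/1000$.

For (iii), let $A=(0,\alpha/3]$, $B=(\alpha/3,\alpha]$ and $C=(\alpha,1]$. Choose a pattern of three intervals with the following probabilities.

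| $BBB$ | $ABC$ | $AAC$ | $BCC$ | $CCC$ |
|---|---|---|---|---|
| $2\alpha/9$ | $2\alpha/3$ | $\alpha/6$ | $2\alpha/3$ | $1-31\alpha/18$ |

Permute the pattern at random, and draw the three p-values independently and uniformly from their intervals. Each p-value lies in $A$ with probability $\alpha/3$ and in $B$ with probability $2\alpha/3$, so (A1) holds. The procedure rejects on exactly the first three patterns, which have total probability $19\alpha/18$.

To check (A2), condition on $P_3$ and fix $c_1,c_2$. Let $x_j\le y_j\le z_j$ be the probabilities that uniform variables on $A$, $B$ and $C$ exceed $c_j$. The conditional probability of $\{P_1>c_1,P_2>c_2\}$ is constant on each interval. Its values on $A$ and $B$ are
$$\pi_A=\tfrac13(y_1z_2+z_1y_2)+\tfrac16(x_1z_2+z_1x_2),$$
$$\pi_B=\tfrac13(y_1y_2+z_1z_2)+\tfrac16(x_1z_2+z_1x_2).$$
Thus $\pi_B-\pi_A=\frac13(z_1-y_1)(z_2-y_2)\ge0$. Given $P_3\in C$, the other two intervals differ from $CC$ with probability $13\alpha/\{18(1-\alpha)\}\le1/6$. Hence
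$$\pi_C\ge\tfrac56z_1z_2+\tfrac16x_1x_2\ge\pi_B,$$
where the last step uses $(z_1-x_1)(z_2-x_2)\ge0$. □

### A.4. Feature significance

We use Yurinskii's coupling in the form given by Pollard (2002, Chapter 10). Let Ξ be a sum of independent centred vectors in $\mathbb R^k$, and let β be the sum of the third moments of their norms. For $\delta>0$ put $\Delta=\beta k\delta^{-3}$. Then, possibly on a larger probability space, there is $G\sim\mathcal N(0,\operatorname{Var}\Xi)$ with
$$\mathbb P(\|\Xi-G\|>3\delta)\le C_0\Delta(1+|\log\Delta|/k),$$
where $C_0$ is an absolute constant.

**Proof of Theorem 5.** A change of variables and (B1) give, uniformly in $j$,
$$\operatorname{Var}\xi_j=\mathbf R(D_j)f(x_j)+O(h),\qquad \mathbb E\hat f(x_j;\mathbf H_j)=f(x_j)+O(h),\qquad \operatorname{Var}\hat f(x_j;\mathbf H_j)=O(1/a).$$
By Chebyshev's inequality,
$$\max_j|\hat f(x_j;\mathbf H_j)-f(x_j)|=O_P\{h+(m/a)^{1/2}\}.$$

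Stack the vectors $\xi_j-\mathbb E\xi_j$, $j\in I_0$, into Ξ. Its dimension and its total variance are $O(m)$. Each of its $n$ summands has norm $O\{(m/a)^{1/2}\}$, so $\beta=O(m^{3/2}a^{-1/2})$. With $\delta=a^{-1/50}$, condition (B2) gives $\Delta=O(a^{5/12-11/25})\to0$.

Let $G_j$ be the blocks of $G$, and put $Z_j=(\operatorname{Var}\xi_j)^{-1/2}G_j$. These vectors satisfy the assumptions of Theorem 1. By the estimates above and (B2)–(B3), there are constants $\varepsilon_n$ with $\varepsilon_n\log(2m)\to0$ such that, with probability tending to one,
$$\widehat W_j^{1/2}\le(1+\varepsilon_n)\|Z_j\|+\varepsilon_n\quad\text{for all }j\in I_0. \tag{7}$$

For the two chi distributions involved, the upper $\alpha t$ quantiles with $1/m\le t\le1$ are $O\{\log^{1/2}(2m)\}$. Their hazard rates at $s$ are $O(1+s)$. Fix $\alpha'\in(\alpha,1)$. For large $n$, on the event (7), a true null p-value at most $\alpha t$ therefore forces the p-value of $\|Z_j\|^2$ to be at most $\alpha't$, simultaneously for all such $t$.

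Thus $U_0$ and $T_0$ at level α imply the corresponding events for the $Z_j$ at level $\alpha'$. Lemma 4 and Theorem 2(i)–(ii) give the first two assertions on letting $\alpha'\downarrow\alpha$.

For the last assertion, suppose that $\|x_i-x_j\|/h\to\infty$. Split the integral in $\operatorname{Cov}(\xi_i,\xi_j)$ according to which of the two points is nearer. On each half, one of the two normalized kernel factors tends to zero in $L^2$ and the other stays bounded. The term arising from the product of the means is $O(h^d)$. Hence the covariance tends to zero by the Cauchy–Schwarz inequality.

The five vectors $Z_j$ are therefore asymptotically independent. Taking $\alpha'\le0.1$, the Gaussian event $T_0$ has probability at most $\alpha'^5+o(1)$, which is eventually below $\alpha'^2/700$. Theorem 2(iii) completes the proof. □
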